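# The Threshold for Universal Profit in Markovian Price Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study markets in which the law of the next event is an unknown, arbitrary function of an observable state. The state space is countable, its update rule is known, the set of events is finite, positions are bounded, and trading is free. For every such market we determine the threshold for universal profit, in the worst case over initial states. One fixed strategy profits in the long run whenever the optimal informed strategy exceeds the threshold by a fixed margin, and no such guarantee holds below it. The threshold is the profit of an insider in a *fair* market who is told only a distant future state and the irreversible steps leading to it. In a complete market whose states form a group, it vanishes if and only if the fair random walk has the Liouville property.

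## 1 Introduction

We ask which Markovian price models admit a universally profitable trading strategy. Kakade and Kearns [2005] showed that one exists when the state is the price together with one of boundedly many auxiliary values. They also observed that none exists if the dynamics may depend arbitrarily on time. Much of what a chart reader would call the state of the market lies between these cases. The list of all unbroken support and resistance levels, for instance, takes infinitely many values at each price.

Our main result covers every countable observable state space that is updated, by a known rule, from a finite set of events. Each such market has a threshold $\iota\in[0,1]$. If a trader who knows the dynamics earns more than $\iota$ per step, by a fixed margin, then a single strategy that does not know them earns at a positive rate. Any smaller advantage can be concealed, from a suitable initial state. We give a formula for $\iota$ that involves only fair price processes.

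The formula has the following consequences.

- In a complete market, such as one stock moving by $\pm1$, the threshold vanishes exactly when a certain entropy rate does. The strategy is then explicit.
- If the market is complete and its states form a group, the threshold vanishes exactly when all bounded harmonic functions of the fair walk are constant. Transience and exponential growth are not in themselves obstacles.
- The threshold is zero for one stock whose bias depends arbitrarily on all its unbroken support and resistance levels. For another simple indicator it is $(\sqrt5-1)/2$.

We also treat any number of assets when all event probabilities are bounded below, and we show that observability of the state cannot be dropped. Our results locate the threshold. They do not give the best rate of profit above it, and in incomplete markets our strategy comes from a nonconstructive minimax argument.

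Section 2 defines the model and $\iota$, and Section 3 reviews related work. Section 4 proves the main result. Section 5 treats complete markets, and Section 6 varies the model.

## 2 Model and Definitions

A *market* consists of a finite set $\Sigma$ of events, a countable set $S$ of states, an update rule $(x,a)\mapsto xa$ from $S\times\Sigma$ to $S$, and a compact, convex, symmetric set $F\subset[-1,1]^\Sigma$ of *trades*. The trade $f$ pays $f(a)$ if the next event is $a$. The basic model of Kakade and Kearns has $S=\mathbb Z$, $\Sigma=\{\pm1\}$ and $F=\{a\mapsto\theta a:|\theta|\le1\}$. In general an event may specify the moves of several assets and the changes in untraded auxiliary variables.

The update rule extends to words over $\Sigma$. A *step* is a pair $(x,a)$, and a *loop* at $x$ is a word $w$, possibly empty, with $xw=x$. For a law $\pi$ on $\Sigma$, let
$$\|\pi\|=\max_{f\in F}\langle\pi,f\rangle$$
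be the best expected one-step profit. We call $\pi$ *fair* if $\|\pi\|=0$, and we assume that a fair law exists.

A *model* $P$ assigns an arbitrary law $P(\cdot\mid x)$ on $\Sigma$ to each state. From $s_0=s$ it generates events $a_{t+1}\sim P(\cdot\mid s_t)$ and states $s_{t+1}=s_ta_{t+1}$. We write $P_s(u)$ for the probability that the events begin with the word $u$.

A strategy $A$ knows the market and $s$, and chooses each trade from the past events. Its expected profit per step over $T$ steps is $V(A,P,s,T)$. The optimal strategy that also knows $P$ earns
$$V^*(P,s,T)=\frac1T\sum_{t<T}\mathbf E\,\|P(\cdot\mid s_t)\|\in[0,1].$$

For any random events $a_1,\dots,a_n$ and any random variable $Z$, a trader who is told $Z$ in advance can earn a total of
$$\mathrm{val}_n(Z)=\sum_{t<n}\mathbf E\,\big\|\mathrm{Law}(a_{t+1}\mid a_1,\dots,a_t,Z)\big\|.$$
We use two standard facts. By Jensen's inequality,
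$$\mathrm{val}_n(Z')\le\mathrm{val}_n(Z)\quad\text{if $Z'$ and $(a_1,\dots,a_n)$ are independent given $Z$.}\tag{1}$$
By Pinsker's inequality, the chain rule for information and Cauchy–Schwarz,
$$\mathrm{val}_n(Z,Z')\le\mathrm{val}_n(Z)+\sqrt{2nH(Z')}\quad\text{for discrete $Z'$,}\tag{2}$$
where $H$ is entropy in nats.

We now define the threshold. A *scheme* is a fair process that marks some of its own steps. Formally, it has an initial state $s$. To each finite list of steps $z$ and each state $x$ it assigns a fair law $Q(\cdot\mid z,x)$ and a set of marked events. Starting from the empty list $z_0$, it draws $a_{t+1}\sim Q(\cdot\mid z_t,s_t)$ and appends $(s_t,a_{t+1})$ to the list if that event is marked.

The length of $z_t$ is the current *stage*, and the pair $Y_t=(z_t,s_t)$ is the *tip* at time $t$. Tips contain no times, and they form a time-homogeneous Markov chain. Each word determines a tip. A word is *possible* if it has positive probability.

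A scheme is *$n$-separated* if any two possible words of length at most $n$ with the same tip never visit a common state at different stages. The two words may be equal. Thus marked steps are points of no return, and once the tip is known the state determines the stage. A scheme without marks is always separated. Define
$$I_n=\sup\{\mathrm{val}_n(Y_n):\ n\text{-separated schemes, from any initial state}\},\qquad \iota=\inf_{n\ge1}\frac{I_n}{n}.\tag{3}$$

Two examples calibrate the definition. If the state of a $\pm1$ stock includes the time, we may mark every step, so $\iota=1$. Suppose instead that there are boundedly many states per price. Marked steps leave distinct states, and a fair price visits $O(\sqrt n)$ levels in expectation. Hence $H(Y_n)=O(\sqrt n\log n)$, and $\iota=0$ by (2).

## 3 Related Models

The closest work is that of Kakade and Kearns [2005]. They combine learning at revisited states with trend following, using the fact that visiting many states forces a large price move. That fact requires few states per price. We retain their objective and their use of expert weighting. Universal portfolios with side information (Cover and Ordentlich [1996]) make no statistical assumptions, but use finitely many states.

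Mixtures of recurrent Markov chains were characterized by Diaconis and Freedman [1980]. Our chains may be transient, and then the mixing law need not be identifiable. We rely on two known ideas. The first is that products of transition weights around loops determine the bridges of a chain; see Conforti and Léonard [2015] for a continuous-time treatment. The second is that a bridge with a random lifetime is a time-homogeneous Doob transform (Vigon [2011]).

The value of advance information, and its relation to entropy, were studied by Pikovsky and Karatzas [1996] and Amendinger et al. [1998]. That an informed drift can average out to a fair price is familiar from Kyle [1985]. In those works the insider's signal is given. Here we must identify which signals an unknown Markov model can conceal.

Finally, we use two results from Derriennic [1980] and Kaimanovich and Vershik [1983]. Let $\mu$ be a finitely supported law generating a group as a semigroup. Then the Avez entropy $\lim_n H(\mu^{*n})/n=\inf_n H(\mu^{*n})/n$ is zero if and only if all bounded $\mu$-harmonic functions are constant. This is the *Liouville property*. Also, for the walk started at the identity, the tail and shift-invariant $\sigma$-fields agree up to null sets.

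## 4 Main Result

An adversary conceals an advantage by drawing the model from a prior under which prices look fair. One way to do this is to run a scheme and condition on its tip. Separation makes the conditioned process a Markov model on $S$.

The main point is that there is no better way. A history can be padded with loops without changing the current state. Fairness after every padded history forces prices to stay fair even for a trader who knows all the loop probabilities. Given those, the model says nothing about the path beyond its tip. Duality then converts this restriction on priors into a strategy.

**Theorem 1** *(Main Result) Fix any market as in Section 2.*

*(a) There are a strategy $A_{\rm master}$, numbers $r_T\to0$, and a nondecreasing function $\phi\ge0$ that is positive on $(0,\infty)$, such that for all $P$, $s$ and $T$,*
$$V(A_{\rm master},P,s,T)\ge\phi\big(V^*(P,s,T)-\iota\big)-r_T.$$

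*(b) For $0<\varepsilon\le1$ and $T\ge T_0(\varepsilon)$, there is an initial state $s$ such that every strategy $A$, even a randomized one that knows $T$, faces a model $P$ with*
$$V^*(P,s,T)\ge\iota-\varepsilon\qquad\text{and}\qquad V(A,P,s,T)\le\frac{10}{\varepsilon\sqrt T}.$$

Thus the promise $V^*\ge v$ guarantees an uninformed trader a positive rate of profit at all large horizons if $v>\iota$, and does not if $v<\iota$. Universal profit at every positive level is possible exactly when $\iota=0$. The strategy $A_{\rm master}$ needs neither $v$ nor $T$, and its expected loss per step is at most $r_T$ in every model.

### 4.1 Concealing an Insider

We first show that a late tip can be valuable early on.

**Lemma 2** *For $n\ge T$, some $n$-separated scheme has $\mathrm{val}_T(Y_n)\ge T\iota-1$.*

*Proof:* Let $J$ be the supremum of $\mathrm{val}_T(Y_n)$ over $n$-separated schemes. Take an $N$-separated scheme with $N=jT+n$. Restarted after any possible word of length $iT$, where $i<j$, it is $n$-separated. By the Markov property and (1), the tip $Y_N$ is worth no more during the next $T$ steps than $Y_{iT+n}$, and so at most $J$. The last $n$ steps contribute at most $n$. Hence $N\iota\le I_N\le jJ+n$. Letting $j\to\infty$ gives $J\ge T\iota$. $\square$

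*Proof of Theorem 1(b):* Take the scheme of Lemma 2 with $n=T^3$, and let $s$ be its initial state. Let $\zeta$ be independent of it, with $\Pr[\zeta=k]=(1-\lambda)\lambda^k$ for $k\ge0$ and $\lambda=1-T^{-2}$. Then
$$\Pr[T\le\zeta\le n]\ge1-2/T,\qquad H(\zeta)\le1+2\log T.$$
By (1), $\mathrm{val}_T(Y_k)\ge\mathrm{val}_T(Y_n)$ for $T\le k\le n$. So $\mathrm{val}_T(Y_\zeta,\zeta)\ge T\iota-3$, and (2) gives
$$\mathrm{val}_T(Y_\zeta)\ge T\iota-3-\sqrt{2T(1+2\log T)}.\tag{4}$$

We now turn each tip into a model. Let $\tau=(z,y)$ be the tip of a possible word of length at most $n$. Write $z=(e_1,\dots,e_j)$ and $z^i=(e_1,\dots,e_i)$. Let $C_i$ be the set of states visited at stage $i$ by possible words of length at most $n$ with tip $\tau$. Separation says that the $C_i$ are disjoint.

Form a graph $\Gamma$ on their union. It contains $e_1,\dots,e_j$, and every step from $x\in C_i$ into $C_i$ that is unmarked at $(z^i,x)$. Give a step $(x,a)$ with $x\in C_i$ the weight $\omega(x,a)=\lambda Q(a\mid z^i,x)$, and give steps outside $\Gamma$ weight zero. Every path in $\Gamma$ from $s$ to $y$ has tip $\tau$. Every possible word of length at most $n$ with tip $\tau$ is such a path.

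The weight of a path is the product of the weights of its steps. Let $g(x)\le(1-\lambda)^{-1}$ be the total weight of the paths from $x$ to $y$. Define
$$P^\tau(a\mid x)\ \propto\ \omega(x,a)\,g(xa),$$
choosing an arbitrary law where all these numbers vanish. For all other tips let $P^\tau$ be arbitrary.

Since $\sum_a\omega(x,a)g(xa)\le g(x)$, telescoping gives $P^\tau_s(u)\ge\omega(u)g(su)/g(s)$. Also $\Pr[Y_\zeta=\tau]\ge(1-\lambda)g(s)$. So for words $u$ of length $T$,
$$\Pr[Y_\zeta=\tau]\,P^\tau_s(u)\ \ge\ (1-\lambda)\,\omega(u)\,g(su)\ \ge\ \Pr[Y_\zeta=\tau,\ a_1\cdots a_T=u,\ T\le\zeta\le n].$$

Let $\nu$ be the law of $(Y_\zeta,a_1\cdots a_T)$. Let $\nu'$ be the law obtained by drawing $\tau$ as $Y_\zeta$ and then running $P^\tau$ for $T$ steps. The last display shows that $\nu$ and $\nu'$ share a part of mass at least $1-2/T$. Expectations of a function bounded by $1$ therefore differ by at most $4/T$.

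Apply this to the average profit of the insider in (4). For $T\ge T_0(\varepsilon)$ we get $\mathbf E\,V^*(P^\tau,s,T)\ge\iota-\varepsilon/2$. The set $B$ of tips with $V^*(P^\tau,s,T)\ge\iota-\varepsilon$ thus has probability at least $\varepsilon/2$.

Let $X$ be the average profit of $A$. Under $\nu$ its total profit is a martingale with increments bounded by $1$, so $\mathbf E_\nu|X|\le T^{-1/2}$. Hence $\mathbf E_{\nu'}[X;\tau\in B]\le5T^{-1/2}$, and some $\tau\in B$ gives the required model. $\square$

### 4.2 The Structure of Efficient Priors

Fix an initial state $s$. A prior $\rho$ on models is *efficient* if
$$\int P_s(u)\,\langle P(\cdot\mid su),f\rangle\,d\rho(P)=0\qquad\text{for all words $u$ and all }f\in F.\tag{5}$$
This says that a trader who knows only $\rho$ cannot profit.

**Theorem 3** *(Efficient Priors) For every efficient $\rho$ there is a random scheme $\sigma$ started at $s$, almost surely $n$-separated for all $n$, such that*
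$$\int nV^*(P,s,n)\,d\rho(P)\le\mathbf E_\sigma\big[\mathrm{val}^\sigma_n(Y_n)\big]\qquad\text{for all }n.$$

*Proof:* The *loop law* of $P$ at $x$ is the family $\Lambda_x=(P_x(w))_{xw=x}$. It determines the communicating class $C_x$ of $x$ under $P$, since $C_x$ consists of the states on loops at $x$ of positive probability. Call a step $(x,a)$ an *exit* if $xa\notin C_x$.

For a list $z=(e_1,\dots,e_j)$, write $e_i=(y_{i-1},b_i)$, $x_0=s$ and $x_i=y_{i-1}b_i$. Put
$$\xi_z=\xi_z(P)=(\Lambda_{x_0},\dots,\Lambda_{x_j}).$$
Draw $P\sim\rho$ and run it. Let $z_t$ be the list of exits made by time $t$, and let $\Xi_t=(z_t,s_t,\xi_{z_t})$.

*Step 1: the posterior depends only on $\Xi_t$.* Fix $z$ and a final state $y_j$. For a word $u$ with $su=y_j$, let $m_u(P)$ equal $P_s(u)$ if the exits of $u$ form the list $z$, and $0$ otherwise. A word of positive probability cannot repeat an exit. So $m_u$ vanishes identically unless $u$ makes each $e_i$ exactly once, in order. In that case there is a unique decomposition
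$$u=u_0b_1u_1\cdots b_ju_j,\qquad x_iu_i=y_i,$$
at these steps.

Let $D$ be the event that $y_i\in C_{x_i}$ for all $i\le j$ and $x_{i+1}\notin C_{x_i}$ for all $i<j$. This event is determined by $\xi_z$. A path of positive probability between two states of a class stays in that class, so $m_u=P_s(u)\mathbf 1_D$.

On $D$, let $v_i$ be the first word, in a fixed enumeration, that forms the final part, starting at $y_i$, of a positive-probability loop at $x_i$. Then $v_i$ is determined by $\xi_z$, and $P_{y_i}(v_i)>0$. On $D$ we have
$$m_u(P)=\prod_{i=0}^jP_{x_i}(u_iv_i)\ \cdot\ \frac{\prod_{i=1}^jP(b_i\mid y_{i-1})}{\prod_{i=0}^jP_{y_i}(v_i)}.\tag{6}$$
The first factor depends on $P$ only through $\xi_z$. The second does not depend on $u$.

By Bayes' rule, the law of $P$ given $(a_1,\dots,a_t,\Xi_t)$ is $\rho(\cdot\mid\xi_z)$ reweighted by the second factor. It is a function of $\Xi_t$ alone, and the same function for all $t$. In particular $P$ and $a_1\cdots a_n$ are independent given $\Xi_n$. By (1),
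$$\int nV^*(P,s,n)\,d\rho=\mathrm{val}_n(P)\le\mathrm{val}_n(\Xi_n).\tag{7}$$

The earlier values of $\Xi$ are functions of $(a_1,\dots,a_t,\Xi_t)$, so $\Xi_t$ is a time-homogeneous Markov chain. The next event has law $Q(\cdot\mid\Xi_t)=\mathbf E[P(\cdot\mid s_t)\mid\Xi_t]$. The last loop law in $\Xi_t$ determines whether it is an exit. If it is, a new loop law is drawn from a distribution that depends only on the new list and the earlier loop laws.

*Step 2: $Q$ is fair.* Take $u$ as above and loops $w_i$ at $x_i$. The padded word
$$w_0u_0\,b_1\,w_1u_1\cdots b_j\,w_ju_j$$
also ends at $y_j$, and it has probability $P_s(u)\prod_iP_{x_i}(w_i)$. A product of loop probabilities at one state is the probability of the concatenated loop. So (5) gives
$$\int P_s(u)\,\langle P(\cdot\mid y_j),f\rangle\,\psi(\xi_z)\,d\rho=0\tag{8}$$
for every monomial $\psi$ in the coordinates of $\xi_z$.

These coordinates range over a countable product of copies of $[0,1]$. By Stone–Weierstrass, a finite signed measure on this space that annihilates all monomials is zero. Thus (8) holds for all bounded measurable $\psi$. Replacing $\psi$ by $\psi\mathbf 1_D$ replaces $P_s(u)$ by $m_u$. Hence $Q(\cdot\mid\Xi_t)$ is almost surely fair.

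*Step 3: the scheme.* Draw a loop law for every list in advance. For the empty list use the law of $\Lambda_s$. For longer lists proceed recursively, with fresh randomness and the distributions from Step 1.

Define $\sigma$ at $(z,x)$ to use the law $Q(\cdot\mid z,x,\xi_z)$, and to mark the events that leave the class given by the last loop law. Where these objects are undefined or the law is not fair, make a fixed choice with a fair law. Such cases are reached with probability zero. A list's loop law is not consulted before that list is reached, so running $\sigma$ reproduces the law of the process $(a_t,\Xi_t)$.

In that process, almost surely, the classes along the current list are disjoint and contain the states of their respective stages. There are countably many words, so for almost every $\sigma$ this holds for every possible word. Words with the same tip have the same classes. Hence $\sigma$ is $n$-separated for all $n$.

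Finally, $\Xi_n$ is a function of $(\sigma,Y_n)$. So $\mathrm{val}_n(\Xi_n)\le\mathbf E_\sigma[\mathrm{val}_n^\sigma(Y_n)]$, and (7) completes the proof. $\square$

### 4.3 Assembling the Strategy

A *program* is a strategy that runs for $m$ steps and may use trades in $bF$, where $m$ and $b\ge1$ do not depend on its initial state.

**Lemma 4** *Suppose a program with $m\ge n$ has expected total profit at least $n(V^*(P,s,n)-v)$, for all $s$ and all $P$ in some class. Then there is a strategy $A$ such that, for all these $P$ and all $s,T$,*
$$V(A,P,s,T)\ge\frac{n}{bm}\big(V^*(P,s,T)-v\big)-\frac{2m}{T}.$$

*Proof:* Start a copy of the program at every time, scaled by $1/(bm)$. At most $m$ copies are active at once, so the combined trade lies in $F$. If run to completion, the first $T$ copies earn at least
$$\frac1{bm}\sum_{t<T}\Big(\sum_{i<n}\mathbf E\|P(\cdot\mid s_{t+i})\|-nv\Big)\ge\frac n{bm}\big(TV^*(P,s,T)-n-Tv\big).$$
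Their trades after time $T$ account for at most $m$, and $n^2/(bm)\le m$. $\square$

*Proof of Theorem 1(a):* We need a program that works uniformly over initial states, so we first compactify. Write $u\sim_su'$ if $su=su'$. Encode $(s,P)$ by the relation $\sim_s$ and the family $p_u=P(\cdot\mid su)$. Let $K$ be the closure of the set of these encodings in the product topology. It is compact and metrizable.

At every point of $K$, the relation $\sim$ is an equivalence, and $u\sim u'$ implies $ua\sim u'a$ and $p_u=p_{u'}$. So the point describes a model on the market $\Sigma^*/\!\sim$, started at the empty word. On words of length at most $n$, the relation $\sim$ agrees with some $\sim_s$. An $n$-separated scheme started at the empty word can therefore be copied to the original market, and its value is at most $I_n$.

The function $G=nV^*(P,s,n)$ extends continuously to $K$. Let $\mathcal U$ be the linear span of the continuous functions
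$$\chi(\sim)\,P_s(u)\,\langle p_u,f\rangle,$$
where $u$ is a word, $f\in F$, and $\chi$ depends on finitely many coordinates of $\sim$. Such a function is the expected profit from making the trade $\chi(\sim_s)f$ after seeing $u$. Thus every $U\in\mathcal U$ is the expected total profit of a program.

Suppose a probability measure $\rho$ on $K$ annihilates $\mathcal U$. Its conditional law given $\sim$ is then almost surely efficient. Theorem 3, applied in the market $\Sigma^*/\!\sim$, gives $\int G\,d\rho\le I_n$. For any other $\rho$ we have $\inf_U\int(G-U)\,d\rho=-\infty$.

The minimax theorem (Sion [1958]) applies to a function that is affine and continuous in each of two variables ranging over convex sets, one of them compact. It yields
$$\inf_{U\in\mathcal U}\max_K\,(G-U)=\sup_\rho\inf_{U\in\mathcal U}\int(G-U)\,d\rho\le I_n.\tag{9}$$

Given $j\ge1$, choose $n$ with $I_n/n<\iota+1/j$. By (9), some program satisfies Lemma 4 with $v=\iota+1/j$. We obtain a strategy $A_j$ and constants $0<c_j\le1$ and $M_j$ with
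$$V(A_j,P,s,T)\ge c_j\big(V^*(P,s,T)-\iota-1/j\big)-M_j/T.$$

Combine $A_j$ with the strategy that never trades, using exponential weights with a decreasing learning rate. The result $A_j'$ trails the better of the two by at most $C\sqrt T$ on every sequence and at every horizon, with $C$ absolute (Cesa-Bianchi and Lugosi [2006], Theorem 2.3). Then $A_{\rm master}=\sum_j2^{-j}A_j'$ satisfies the theorem with
$$\phi(x)=\sum_j2^{-j}c_j\,(x-1/j)_+,\qquad r_T=\frac C{\sqrt T}+\sum_j2^{-j}\min(1,M_j/T).\qquad\square$$

## 5 Complete Markets

A market is *complete* if it has exactly one fair law $q$, and $q$ is strictly positive. Then $F$ spans all functions of $q$-mean zero, since otherwise a small perturbation of $q$ would also be fair. In this case the supremum over schemes in (3) can be removed.

Call a step $(x,a)$ *$k$-reversible* if $xav=x$ for some word $v$ of length at most $k$. Draw events independently from $q$ and mark the steps that are not $k$-reversible. Let $Y_n^k$ be the resulting tip, and put
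$$J_{n,k}=\sup_s\mathrm{val}_n(Y_n^k),\qquad h=\inf_{n,k}\ \sup_s\frac{H(Y_n^k)}n.$$

**Theorem 5** *(Complete Markets) In a complete market, $\iota=\inf_{n,k}J_{n,k}/n$. Moreover $ch\le\iota\le\sqrt{2h}$, where $c>0$ depends only on $F$.*

### 5.1 A Loop Strategy and a Tip Strategy

The proof replaces the minimax argument by two explicit bets.

*Proof:* For $k=2n$ the scheme just described is $n$-separated. Indeed, suppose $u$ and $u'$ have the same tip and visit $x$ at stages $i<i'$ respectively. Start just after the marked step $e_{i+1}$, follow $u'$ to $x$, and then follow $u$ to the start of $e_{i+1}$. This reverses $e_{i+1}$ within $2n$ steps, a contradiction. Hence $J_{n,2n}\le I_n$, and $\inf J_{n,k}/n\le\iota$.

For the converse, fix $n,k$ and $\varepsilon>0$. Any bounded function of the next $m$ events with $q$-mean zero is the total profit of a program, namely the one that trades the increments of its Doob martingale under $q$. We use two kinds of function.

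The *loop bet* is defined for each word $u$ with $|u|\le n$ and each loop $w$ at $su$ with $|w|\le(k+1)n$. Write $\mathbf 1[u]$ for the indicator that the events begin with $u$, and put
$$\Phi_{u,w}=\frac{\mathbf 1[uww]}{q(w)^2}-\frac{2\cdot\mathbf 1[uw]}{q(w)}+\mathbf 1[u].$$
In every model,
$$\mathbf E_P\Phi_{u,w}=P_s(u)\Big(\frac{P_{su}(w)}{q(w)}-1\Big)^2.\tag{10}$$
So this bet has mean zero under $q$ and never loses in expectation.

For the *tip bet*, let $g(\tau)\in[0,n]$ be the best expected total profit over $n$ steps under the law $q(\cdot\mid Y_n^k=\tau)$. Put $\Phi_{\rm tip}=g(Y_n^k)-\mathbf E_q\,g(Y_n^k)$, and note that $\mathbf E_q\,g(Y_n^k)\le J_{n,k}$.

Choose $\eta\in(0,1)$ with $\big(\frac{1+\eta}{1-\eta}\big)^{n+1}\le1+\varepsilon$. Call a state $x$ *flat* for $P$ if $|P_x(w)/q(w)-1|\le\eta$ for all loops at $x$ of length at most $(k+1)n$. Call a tip flat if the states $x_0,\dots,x_j$ at which its stages begin are flat. By (10),
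$$P_s[\,Y_n^k\text{ is not flat}\,]\le\eta^{-2}\sum_{u,w}\mathbf E_P\Phi_{u,w}.\tag{11}$$

Fix a flat tip $\tau$ of positive $P$-probability, with stage $i$ ending at $y_i$. The steps within a stage are $k$-reversible, so we can fix a word $v_i$ from $y_i$ to $x_i$ of length at most $kn$. Let $L$ denote the likelihood ratio of $P$ to $q$. For a word $u=u_0b_1\cdots b_ju_j$ of length $n$ with tip $\tau$,
$$L_s(u)\prod_iL_{y_i}(v_i)=\prod_iL_{x_i}(u_iv_i)\,\prod_iL_{y_{i-1}}(b_i).$$
Each of the at most $n+1$ factors $L_{x_i}(u_iv_i)$ lies in $[1-\eta,1+\eta]$. The other two products are positive and do not depend on $u$. So the conditional laws of the word given $\tau$, under $P$ and under $q$, agree within a factor $1+\varepsilon$.

It follows that the optimal strategy for $P$ earns at most $g(\tau)+n\varepsilon$ given a flat tip $\tau$. Given any other tip it earns at most $n$. Together with (11), this gives
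$$\mathbf E_P\Big[\Phi_{\rm tip}+n\eta^{-2}\sum_{u,w}\Phi_{u,w}\Big]\ge nV^*(P,s,n)-J_{n,k}-n\varepsilon.$$
The function in brackets is bounded uniformly in $s$ and depends on $(2k+3)n$ events. Lemma 4 therefore gives an explicit strategy with $v=J_{n,k}/n+\varepsilon$. By Theorem 1(b) we must have $\iota\le v$. This proves the formula.

The bound $\iota\le\sqrt{2h}$ follows from (2). For the lower bound, the chain rule gives
$$H(Y_n^k)=\sum_{t<n}\mathbf E\,\mathrm{KL}(\pi_t\,|\,q),\qquad\pi_t=\mathrm{Law}(a_{t+1}\mid a_1,\dots,a_t,Y_n^k).$$
We have $\mathrm{KL}(\pi\,|\,q)\le|\pi-q|_1/\min_aq(a)$. By completeness, $\|\cdot\|$ is a norm on vectors of total mass zero. Hence $c\,\mathrm{KL}(\pi\,|\,q)\le\|\pi-q\|=\|\pi\|$ for some $c>0$, and $ch\le\iota$. $\square$

### 5.2 States That Form a Group

Suppose $S$ is a group, and each event acts by right multiplication by a fixed element. Assume these elements generate $S$ as a semigroup. By translation, the initial state is then irrelevant.

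**Corollary 6** *In a complete market of this form,*
$$\iota=\mathbf E\,\|\mathrm{Law}(a_1\mid\mathcal T)\|,$$
*where $\mathcal T$ is the tail $\sigma$-field of the fair walk $(s_t)$. Moreover, $\iota=0$ if and only if this walk has the Liouville property.*

*Proof:* The tip always contains $s_n$, and for large $k$ no step is marked. So $h$ is the Avez entropy, and the second claim follows from Theorem 5 and the criterion in Section 3.

Also $\iota=\inf_n\mathrm{val}_n(s_n)/n$. By translation invariance, $\mathrm{val}_n(s_n)=\sum_{m=1}^n\mathbf E\|\mathrm{Law}(a_1\mid s_m)\|$. By the Markov property, conditioning on $s_m$ is here the same as conditioning on $(s_m,s_{m+1},\dots)$. By reverse martingale convergence, the terms decrease to $\mathbf E\|\mathrm{Law}(a_1\mid\mathcal T)\|$. $\square$

As an example, take one $\pm1$ stock. Let the state be its history of moves, with three consecutive equal moves cancelled whenever they appear. This is the group $\langle\alpha,\beta\mid\alpha^3=\beta^3=1\rangle$, where $\alpha$ is an up move. Adjoining the price to the state gives another group, and by (2) it has the same threshold.

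The fair walk is transient and converges to an infinite reduced word. Conditioned on the first syllable of that word, the walk is Markov and must pass through the corresponding group element. By the strong Markov property, invariant events carry no further information about $a_1$.

Let $x$ and $y$ be the probabilities that the first syllable is $\alpha$ and $\alpha^2$, so that $x+y=\frac12$. The walk hits $\beta^2$ with probability $2y$. Hence the syllable $\alpha$ occurs together with a first move up or down with probabilities $\frac14$ and $xy$. For $\alpha^2$ these probabilities are $x/2$ and $y^2$. Solving $x=\frac14+xy$ gives $x=(\sqrt5-1)/4$, and
$$\iota=2\Big[\big(\tfrac14-xy\big)+\big(\tfrac x2-y^2\big)\Big]=\frac{\sqrt5-1}2.$$

### 5.3 Support and Resistance

**Corollary 7** *In a complete market, suppose the following hold under $q$, uniformly in the initial state. First, $H(s_n)=o(n)$. Second, for some $k=k(n)$, the expected number of the first $n$ steps that are not $k$-reversible is $o(n)$. Then $\iota=0$.*

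*Proof:* Divide $n$ steps into blocks of length $\ell$. The tip is determined by the states at the ends of the blocks, the set of blocks containing a marked step, and all the events in those blocks. Thus
$$H(Y^k_n)\le\frac n\ell\Big(\sup_sH(s_\ell)+\log2\Big)+\ell\log|\Sigma|\cdot o(n).$$
Let $n\to\infty$ and then $\ell\to\infty$ to get $h=0$. $\square$

Take one $\pm1$ stock with state $(p,d,R)$. Here $p$ is the price and $d$ is the last move. The finite set $R$ consists of the levels other than $p$ at which the price reversed direction on its latest visit. These are the unbroken supports below $p$ and the unbroken resistances above it. A move $a$ adds $p$ to $R$ if $a=-d$, and removes $p+a$.

We check both conditions. The set $R$ changes only within the range of the price, so $H(s_n)=O(\sqrt n)$.

Next, suppose $l<p<r$ with $l,r\in R$. Then either step from $(p,d,R)$ is $7(r-l)$-reversible. If $d=+1$, climb to $r$, descend to $l$, and climb to $p$. On the last two legs, just after passing each level that should belong to $R$, step back to it and forward again. This restores the state. The case $d=-1$ is symmetric.

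Let $t_0\ge1$ be the first time at which the price reverses. If the current price lies strictly between its minimum and maximum since $t_0$, then both of these levels belong to $R$. A simple random walk spends $O(\sqrt n)$ of its first $n$ steps at a running extreme, in expectation, and $\mathbf E\,t_0=2$. So the second condition holds with $k=7n$, and $\iota=0$.

## 6 Varying the Model

In an incomplete market, a model can create exits by giving some events probability zero. Excluding this gives a simple sufficient condition.

**Theorem 8** *Suppose every step is $k$-reversible for a fixed $k$. Suppose also that at most $N_n=e^{o(n)}$ states can be reached in $n$ steps from any state. Then for each $\eta>0$, Theorem 1(a) holds with $\iota$ replaced by $0$ over the models satisfying $P(a\mid x)\ge\eta$ for all $a,x$.*

*Proof:* In Section 4.3, form $K$ from these models only. All three hypotheses pass to the points of $K$. No model in $K$ has an exit, so the schemes of Theorem 3 almost surely make no marked steps. By (2), their value is at most $\sqrt{2n\log N_n}=o(n)$. Use this bound in place of $I_n$ in (9). $\square$

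This applies to any number of assets and untraded factors moving jointly on $\mathbb Z^d$ by a finite symmetric set of moves.

Finally, we show that observability is needed. Consider a stock that halves or doubles at each step, with at most one dollar held long or short. Let the state be the number of halvings minus the number of doublings. The fair walk on $\mathbb Z$ moves by $+1$ with probability $2/3$, and $\iota=0$ by Corollary 6. A *hidden model* is a time-homogeneous Markov chain on pairs consisting of this state and an unobserved auxiliary value.

**Theorem 9** *(Hidden State) In this market, for all large $T$ and every strategy $A$, there is a hidden model with four auxiliary values in which $A$ earns at most $O(T^{-1/2})$ per step. In the same model, a trader who knows the model but sees only prices earns at least $1/30$ per step.*

*Proof:* Run the fair walk from $0$. Put $m_{-1}=-\infty$ and $m_0=0$. Let $L_i$ be the time of the last visit to $m_i$, and let $m_{i+1}=1+\max_{t\le L_i}s_t$. Cut the path at the times $L_i$. Piece $i$ ends at $m_i$, stays above $m_{i-1}$ after its starting time, and has maximum $m_{i+1}-1$. Conversely, every concatenation of such pieces produces the sequence $m=(m_i)$.

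The probability of given pieces $u_0,\dots,u_i$ is a constant escape probability times $\prod_{j\le i}q(u_j)$. The later terms of $m$ depend on these pieces only through $m_i$ and $m_{i+1}$. So, given $m$, the pieces are independent, each with law proportional to $q$ on its permitted paths.

Add one bit recording whether the current piece has reached its maximum. Its permitted paths become all the paths between two vertices of a graph. As in Section 4.1, their law is that of a killed time-homogeneous chain, and at the killing time we start the next piece. Apart from its starting time, piece $i$ occupies only levels in $(m_{i-1},m_{i+1})$. So the level and the parity of $i$ determine $i$. The walk conditioned on $m$ is therefore a hidden model with four auxiliary values.

If the edge from $x-1$ to $x\ge1$ is crossed exactly once, then $x$ belongs to $m$. Indeed, the largest $m_i<x$ is last visited before the crossing, so $m_{i+1}=x$. If $x-1$, $x$ and $x+1$ all belong to $m$, then $x$ is visited once and the next move is $+1$. An informed trader who shorts there earns $1/2$.

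For each $x\ge2$ this happens with probability at least $(2/3)^2/2=2/9$. It suffices that, on first reaching $x-1$, the walk moves up twice and never falls below $x+1$. The walk has speed $1/3$, so the informed profit per step, averaged over $m$, is at least $1/27-o(1)$. It is therefore at least $1/30$ with probability bounded away from zero.

Averaged over $m$, the events are exactly fair. The last paragraph of the proof of Theorem 1(b) now supplies the required model. $\square$
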